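# THE POLYNOMIAL REDUCIBILITY OF EXACT CONVEX POLYNOMIAL PROGRAMMING TO SECOND-ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

THE EXACT solution of programs with any number of convex polynomial constraints, the degree being written in unary, is reduced in polynomial time to consistency tests for second-order cone systems with integer coefficients.

We deal with the problem

$$F_0(x)\to\inf,\qquad F_i(x)\le 0,\quad i=1,\dots,m,\quad x\in R^n, \tag{1}$$

where the $F_i$ are polynomials of degree at most $d$ with integer coefficients, convex on all of $R^n$. Convexity and the degree bound are assumed, not checked. Each $F_i$ is given by a circuit, that is, a sequence of operations $+,-,\times$ starting from $1,x_1,\dots,x_n$. A list of monomials is a special case.

The input length $L$ is the total size of the circuits plus $n+m+d$.

The optimal value may be irrational, so solving (1) exactly will mean:

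a) deciding whether the constraints are consistent;

b) if they are, deciding whether the infimum is finite;

c) if it is, finding the sign of its difference from a given rational number, whose length is included in $L$.

We use two problems of degree two. The *procedure Q* receives convex quadratic functions $q_l$ with real coefficients. It either returns a point where all $q_l\le1$, or correctly reports that the system $q_l\le0$ is inconsistent. A *cone system* is a system of inequalities $\|A_lx+b_l\|\le(c_l,x)+d_l$ with the Euclidean norm. We prove two results.

**(I)** *Let $F_1,\dots,F_m$ be real convex polynomials of degree at most $d$, known only through their values, with $|F_i|\le1$ on the cube $B=[-1,1]^n$. Let $\varepsilon=2^{-2^K}$. One can find $x\in(1+\varepsilon)B$ with all $F_i(x)\le\varepsilon$, or establish that the system $F_i\le0$ has no solution in $B$, using a number of arithmetic operations, comparisons, evaluations and calls of Q that is polynomial in $n,m,d,K$.*

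**(II)** *Questions a)–c) can be answered in time polynomial in $L$ by a deterministic Turing machine with an oracle for the consistency of cone systems with integer coefficients.*

Neither Slater's condition nor any non-degeneracy is required. In particular, (1) reduces to exact semidefinite feasibility. We do not determine the complexity of cone systems themselves, and no polynomial algorithm for (1) without the oracle is claimed.

Kozlov, Tarasov and Khachiyan [1] solved (1) exactly for a quadratic objective and linear constraints. Convex polynomial systems were studied next in [2, 3]. In [4] a convex polynomial is minimized over a polyhedron in time polynomial in $\log(1/\varepsilon)$, and the exact problem is left open from degree four on. An exact answer to (1) calls for doubly exponential accuracy, which is why (I) is polynomial in $\log\log(1/\varepsilon)$. The usual reduction to degree two by new variables destroys convexity. The explicit semidefinite representation in [5] needs sos-convexity, which convex polynomials may lack [6].

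The passage from approximate to exact answers follows [1]. The balls and integer weights of sections 1 and 2 come from the theory of convex hypersurfaces of finite type [7, 8]. Locating a degenerate point by a higher derivative is familiar for clusters of zeros [9], and the use of duality in section 7 is taken from [10].

Below, $|\cdot|$ is the maximum norm, logarithms are binary, and $d$ may be assumed even. A *constant* is a factor $2^{\pm p}$, where $p$ is a polynomial in $n,m,d$ depending only on the place in the text. The signs $\lesssim$ and $\asymp$ denote inequality and equality up to a constant. We repeatedly use the fact that the largest coefficient of a polynomial of degree at most $d$ in at most $n+d$ variables is $\asymp$ its maximum modulus on a unit cube at the origin. The derivatives we need involve at most two directions and are computed by interpolation.

**1.** In sections 1–3, $f$ is a single polynomial of degree at most $d$ with everywhere positive definite Hessian. Put

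$$D(a,h)=f(a+h)-f(a)-(\nabla f(a),h),\qquad J(x,y)=f(x)+f(y)-2f\Big(\frac{x+y}2\Big).$$

Write $\varphi(t)=D(a,th)=\sum_{k=2}^d\alpha_kt^k$. The numbers $D(a,h)$ and $J(a,a+h)$ are the integrals over $[0,1]$ of the non-negative polynomial $\varphi''$ with weights $1-t$ and $\min(t,1-t)$. By Markov's inequality both are $\asymp\max_{[0,1]}\varphi''$. Hence

$$D(a,th)\asymp\max_k|\alpha_k||t|^k,\qquad D(a,h)\asymp J(a,a+h). \tag{2}$$

In particular $t^2D(a,h)\lesssim D(a,\pm th)\lesssim t^dD(a,h)$ for $t\ge1$. By convexity, $D(a,\sum h_j)\lesssim\sum D(a,h_j)$ for polynomially many terms. Bounding the coefficients of $D(a,\sigma(b-a)+\tau h)$ as a polynomial in $\sigma,\tau$ now gives the first of the inequalities

$$D(b,h)\lesssim D(a,h)+J(a,b),\qquad J(x,y)\lesssim J(x,a)+J(a,y), \tag{3}$$

and the second follows from the first.

The *ball* $(a,\delta)$ is the set of $h$ with $D(a,h)\le\delta$. A *frame* of it is a non-singular matrix $T$ such that $|T^{-1}h|\le1$ on the ball, while $|T^{-1}h|\le1$ implies $D(a,h)\lesssim\delta$. By convexity,

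$$D(a,h)\ge\delta\,|T^{-1}h|\qquad\text{if }|T^{-1}h|\ge1. \tag{4}$$

To construct a frame, choose successively vectors $t_j$ orthogonal to $g_1,\dots,g_{j-1}$, where $g_l=\nabla f(a+t_l)-\nabla f(a)$. Scale $t_j$ by a power of two so that $\delta\le D(a,t_j)\lesssim\delta$; the exponent is found by doubling and bisection.

Then $(g_j,t_j)\ge\delta$. Also $\pm(g_j,h)\le D(a,t_j\pm h)\lesssim\delta$ whenever $D(a,h)\lesssim\delta$. The matrix $((g_j,t_l))$ is triangular, so every $h$ in the ball has coordinates $\lesssim1$ in the basis $t_j$. A constant multiple of this basis is therefore a frame, and we have the following.

*Assertion 1*

If all boundary points of a ball have lengths between $2^{-\Lambda}$ and $2^{\Lambda}$, a frame of it is found in a number of operations polynomial in $n,m,d,\log\Lambda$.

**2.** We now show that, away from a few values of $\delta$, the balls at a fixed point $x^*$ shrink in a regular way. For a power of two $\rho\ge\rho_0$ put

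$$r=12d^2\rho,\qquad \mu=2^{-r/d^2}=2^{-12\rho},\qquad \omega=2^{\rho/N}.$$

We write $X\preceq Y$ if $X\le\omega^pY$, where $p$ is a polynomial in $n,m,d$ independent of $N$ and $\rho$. The symbol $O(\mu)$ denotes a quantity of modulus $\preceq\mu$.

First $N$ is fixed as a polynomial so large that all the factors $\omega^p$ of sections 2 and 3 are less than $2^{\rho/100}$. Then the polynomial $\rho_0$ is taken so large that $\omega$ exceeds all the constants of sections 1–3. In computations exponents are rounded to integers, which affects only constants.

Let $v(s)$ be the logarithm of the volume of the ball $(x^*,2^s)$. Given $s_1<s_2$, simultaneous diagonalization provides a basis $e_j$ whose suitable multiples form frames at both levels. Let $\alpha_{jk}$ be the coefficients of $D(x^*,te_j)$, and put

$$\phi_j(s)=\min_k\frac{s-\log|\alpha_{jk}|}{k},\qquad \Phi(s)=\log|\det(e_j)|+\sum_j\phi_j(s).$$

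By (2), $D(x^*,2^{\phi_j(s)}e_j)\asymp2^s$. Hence, for a polynomial $p$, we have $v\ge\Phi-p$ everywhere and $v\le\Phi+p$ at $s_1$ and $s_2$.

Since $\Phi$ is concave and $s_1,s_2$ are arbitrary, $v$ differs from its concave envelope $\hat v$ by at most $2p$. By (2), the slopes of $\hat v$ lie in $[0,n/2]$.

Call the pair $(s,\rho)$ *good* for $x^*$ if

$$2\hat v(s)-\hat v(s-2r)-\hat v(s+2r)\le\log\omega .$$

Otherwise the slope of $\hat v$ falls by more than $1/(24d^2N)$ on $(s-2r,s+2r)$. At most $12nd^2N$ such intervals can be disjoint.

For a good pair take $s_{1,2}=s\mp2r$. On $[s_1,s_2]$ the function $v$ exceeds its chord by at most a bounded multiple of $\log\omega$. The same bound follows for $v-\Phi$, and for the excess of each concave function $\phi_j$ over its chord.

A corner of $\phi_j$ in $[s-r,s+r]$ would change the slope by at least $1/d^2$ and so produce an excess of at least $r/(2d^2)=6\rho$. Therefore $\phi_j$ is linear there, with slope $1/\kappa_j$ for an integer $\kappa_j$. Finally, in the coordinates of a frame of the ball $(x^*,2^{s+t})$, $|t|\le r$, the vectors $2^{\phi_j(s+t)}e_j$ have norms $\lesssim1$ and determinant of modulus $\succeq1$. After normalizing the $e_j$ we obtain the following.

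*Assertion 2*

For each $\rho$, the values of $s$ for which $(s,\rho)$ is not good are covered by $12nd^2N$ intervals of length $8r$. If $(s,\rho)$ is good, there are a basis $e_j$ and integers $2\le\kappa_1\le\dots\le\kappa_n\le d$ with the following property. For $|t|\le r$, the matrix $P_t$ with columns $2^{t/\kappa_j}e_j$ and any frame $T$ of the ball $(x^*,2^{s+t})$ satisfy $|T^{-1}P_t|\preceq1$ and $|P_t^{-1}T|\preceq1$.

**3.** Next we construct quadratic inequalities that follow from $f\le0$ in a given ball. Let $T$ be a frame of the ball $(a,\delta)$, $\delta=2^s$. In the coordinates $z=T^{-1}(x-a)$,

$$f(x)/\delta=A(z)+g(z),\qquad g(z)=D(a,Tz)/\delta,$$

where $A$ is affine and the coefficients of $g$ are $\lesssim1$.

*Lemma 1*

Let $|u|\le1$, let $k\le d$ be even, and let $g(2^{r/k}u)\preceq2^r$. Then the second derivatives of $\partial_u^{k-1}g$ are $O(\mu)$ for $|z|\preceq1$.

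*Proof.* Let $|v|\le1$. For $|t|\le2^{r/k}$ and $|t'|\le\tau=2^{r/d}$ we have $g(z+tu+t'v)\preceq2^r$. Hence the coefficients of

$$\partial_v^2g(z+tu)=\sum_jb_jt^j$$

satisfy $|b_j|\preceq\tau^{-2}2^{r(k-j)/k}$. They also satisfy $|b_j|\preceq1$. At $t=\pm\tau$, every term with $j\ne k-1$ therefore has modulus $\preceq\tau^{k-2}$. The sum is non-negative for both signs and $k-1$ is odd, so $|b_{k-1}|\preceq1/\tau\le\mu$. This proves the lemma.

Compute a frame $G$ of the ball $(0,2^r)$ of the function $g$. For $j=1,\dots,n$ do the following.

- In the common kernel of the linear parts $\ell_1',\dots,\ell_{j-1}'$ of the affine functions already found, choose $u_j$ with $|u_j|=1$ that minimizes $|G^{-1}u_j|$ up to a constant. It suffices to compare the vectors of an orthogonal basis of the image of this kernel under $G^{-1}$.
- Let $k_j$ be the least positive even $k$ with $g(2^{r/k}u_j)\le\omega^{p_0}2^r$. The value $k=d$ always qualifies.
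- Let $\ell_j$ be the first-order Taylor polynomial of $\partial_{u_j}^{k_j-1}g$ at $0$.

We abandon the construction unless $k_1\le\dots\le k_n$, the equations $\ell_j=0$ have a unique solution $c$, the matrix $U=(u_j)$ is invertible, and $|c|,|U^{-1}|\le\omega^{p_1}$. The polynomials $p_0,p_1$ are fixed in the proof of Lemma 2.

Write $z=\xi+y$, where $\xi$ lies in the span of the $u_j$ with $k_j=2$, and $y$ lies in the span $Y$ of the others. Let $H=\nabla^2g(0)$. For $k_j=2$ we have $\ell_j(z)=(Hu_j,z)$, so $(\xi,Hy)=0$ and $c\in Y$.

By Lemma 1, $\partial_\xi g(y+t\xi)=t(\xi,H\xi)+O(\mu)$ for $0\le t\le1$ and $|z|\le3$. Integrating, we get

$$f(x)/\delta=q(z)+\Gamma(y-c)+O(\mu),\qquad |z|\le3, \tag{5}$$

where

$$q(z)=A(z)+\tfrac12(\xi,H\xi)+g(c)+(\nabla g(c),y-c),$$
$$\Gamma(h)=g(c+h)-g(c)-(\nabla g(c),h).$$

Let $S$ be a frame of the ball $(c,2^{-\rho})$ of the restriction of $g$ to $Y$. By (4) and (5), every $x$ with $f(x)\le0$ and $|z|\le3$ satisfies

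$$2^\rho q(z)+|S^{-1}(y-c)|\le2. \tag{6}$$

This is a system of at most $2n$ convex quadratic inequalities. Its validity does not depend on goodness. For good pairs it is also very precise.

*Lemma 2*

Let $x^*$ have coordinates $z^*=\xi^*+y^*$ with $|z^*|\le3$, and let $(s,\rho)$ be good for $x^*$. Then the construction is not abandoned, $|y^*-c|\preceq\mu$, and $\Gamma(h)\preceq\mu+|h|^3$ for $h\in Y$, $|h|\preceq1$.

*Proof.* Express the basis of Assertion 2 in the coordinates $z$. Let $V_k$ be the span of the $e_j$ with $\kappa_j=k$, and let $\pi_k$ be the corresponding projections. By (3), the balls at $a$ and at $x^*$ of any level $\ge\delta$ agree up to a constant dilation. Hence $|\pi_k|\preceq1$, and $|G^{-1}v|$ equals $\max_k2^{-r/k}|\pi_kv|$ up to a factor $\omega^p$.

Bound the Taylor coefficients of $g$ at $z^*$ on the parallelotopes spanned by $P_r$ and $P_{-r}$. For $l\ge2$ and unit vectors $v_i\in V_{m_i}$ this gives

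$$|\partial_{v_1}\cdots\partial_{v_l}g(z^*)|\preceq2^{-r\,|1/m_1+\dots+1/m_l-1|}. \tag{7}$$

For a unit vector $v\in V_k$ we have $D(x^*,\pm Tv)\gtrsim\delta$. By (7), all terms of $D(x^*,\pm Tv)/\delta$ except that of degree $k$ are $O(\mu)$. Consequently $k$ is even and $\partial_v^kg(z^*)\succeq1$.

We show by induction on $j$ that, with $k=\kappa_j$,

$$k_j=k,\qquad u_j=\pi_ku_j+O(\mu),\qquad \ell_j'(u_j)\succeq1, \tag{8}$$

and that $\ell_j'$ is $O(\mu)$ on unit vectors of every $V_{k'}$ with $k'\ne k$.

The space $V_2+\dots+V_k$ has dimension at least $j$, so it meets the kernel of the preceding forms non-trivially. Therefore $|G^{-1}u_j|\preceq2^{-r/k}$, and $\pi_{k'}u_j=O(\mu)$ for $k'>k$.

Now consider the indices $l$ with $\kappa_l<k$. The matrix $(\ell_l'(u_{l'}))$ on these indices is triangular, with entries $\lesssim1$ and diagonal $\succeq1$. By induction these forms are thus coordinates on $V_2+\dots+V_{k-1}$, with inverse of norm $\preceq1$, and they are $O(\mu)$ on the remaining spaces. They vanish on $u_j$, so $\pi_{k'}u_j=O(\mu)$ for $k'<k$ as well.

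The bound on $|G^{-1}u_j|$ gives $g(2^{r/k}u_j)\preceq2^r$, and this fixes $p_0$. For $k'<k$, (4) gives $g(2^{r/k'}u_j)\succeq2^r/\mu$. Thus $k_j=k$.

By Lemma 1, $\ell_j$ differs by $O(\mu)$ from the first-order Taylor polynomial at $z^*$ of $\partial_u^{k-1}g$, where $u=\pi_ku_j$. The assertions about $\ell'_j$ now follow from (7). So does $\ell_j(z^*)=O(\mu)$ when $k>2$. Each of the at most $d$ values of $k$ multiplies the errors by a fixed power of $\omega$, so all exponents remain polynomial. The induction is complete.

Triangularity gives $|U^{-1}|,|c|\preceq1$, which fixes $p_1$. The vector $\xi^*$ is within $O(\mu)$ of $V_2$, so $\ell_j(y^*)=O(\mu)$ for $k_j>2$. For $k_j=2$ we have $\ell_j(y^*)=0$. Hence $|y^*-c|\preceq\mu$.

For unit $v\in Y$, (7) and (8) give $\partial_v^2g(z^*)=O(\mu)$. By Lemma 1 with $k=2$ the same holds at $y^*$, and therefore at $c$. Taylor's formula gives the bound on $\Gamma$, and the lemma is proved.

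Keep the hypotheses of Lemma 2. Let $w$ have coordinates $z_w=\xi_w+y_w$ with $|z_w|\le3$, and let it satisfy (6) with 3 in place of 2. Put $x=x^*+\theta(w-x^*)$, where $0<\theta\le1/2$, and $\Delta=\xi_w-\xi^*$.

At $x$ the term $\Gamma$ in (5) is $\preceq\mu+\theta^3$, while

$$q(z)=(1-\theta)q(z^*)+\theta q(z_w)-\tfrac12\theta(1-\theta)(\Delta,H\Delta)\le(1-\theta)q(z^*)+\beta\theta2^{-\rho},$$
$$\beta=3-|S^{-1}(y_w-c)|-2^{\rho-2}(\Delta,H\Delta).$$

If $\beta>-1$, then both $\Gamma(y_w-c)$ and $(\Delta,H\Delta)$ are $\lesssim2^{-\rho}$, and (5) gives $J(x^*,w)\lesssim\delta2^{-\rho}$. Also $q(z^*)=f(x^*)/\delta+O(\mu)$. This yields the following.

*Assertion 3*

Under these hypotheses,

$$f(x)\le\max(0,f(x^*))+\delta\left(3\theta2^{-\rho}+\theta^32^{\rho/100}+2^{-10\rho}\right).$$

If $J(x^*,w)\ge\delta2^{-0.99\rho}$, the coefficient 3 may be replaced by $-1$. If $x^*$ itself satisfies (6) with 3 in place of 2, then $f(x^*)\le4\delta2^{-\rho}$.

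**4.** We turn to the algorithm for (I). Add the functions $\pm x_j-1$ to the $F_i$, keeping the letter $m$ for their total number, and put

$$f_i=F_i+\frac{\varepsilon\|x\|^2}{2n}-\varepsilon,\qquad X=\{x\mid f_i(x)\le0,\ i=1,\dots,m\}.$$

Any point of $X$ is an acceptable answer, and $X\subseteq2B$. If the original system has a solution in $B$, then $X$ contains a cube of side $\gtrsim\varepsilon$.

For each $i$ the algorithm keeps a ball $(a_i,\delta_i)$ of $f_i$, where $\delta_i=2^{s_i}$ with $s_i$ an integer. It also keeps a frame of this ball and the corresponding $z_i(x),A_i,g_i$. In addition it keeps a list $\Sigma$ of convex quadratic inequalities valid on $X$, which contains $|x|\le2$ and $|z_i(x)|\le2$. Nothing is ever removed from $\Sigma$. Initially $a_i=0$ and $s_i=s_{\max}$ is a large enough polynomial.

Put $s_{\min}=-3\cdot2^K-p$, with a polynomial $p$ so large that no region $|z_i|\le2$ of level $2^{s_{\min}}$ contains a cube of the above size.

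A small constant $\eta$ and a polynomial $\rho_1\ge\rho_0$ will be chosen in section 5. The constants in $\lesssim$ do not depend on them. Let $R$ be the least power of two exceeding $8(s_{\max}-s_{\min})$ and $4\rho_1$. Then $\log R$ is polynomial in $n,m,d,K$.

For a system $\Sigma'\supsete\Sigma$ of convex quadratic inequalities, a *witness* is a point that violates each of them by at most 1 and satisfies $f_i\le\eta\delta_i$ for all $i$.

*Lemma 3*

With polynomially many operations and calls of Q, one can find a witness for $\Sigma'$ or establish that no point of $X$ satisfies $\Sigma'$.

*Proof.* Write $\Sigma'$ as $q_l\le0$. Apply Q to $\Sigma'$ together with the inequalities $A_i(z_i(x))\le0$, which hold on $X$. If this system is inconsistent, we are done. Otherwise consider the function of $Z=(Z_1,\dots,Z_m)\in R^{nm}$

$$h(Z)=\min_x\max_{l,i}\{0,\ q_l(x),\ |z_i(x)-Z_i|,\ A_i(z_i(x))+g_i(Z_i)\}.$$

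It is convex, and $h(Z)\lesssim(1+|Z|)^d$. Its value can be found to accuracy $\nu$, together with a corresponding $x$, by bisection. At each trial value Q is applied to inequalities multiplied by a factor of order $1/\nu$.

A convex function whose values are available to any accuracy can be minimized over a cube to accuracy $\nu$ in time polynomial in the dimension, $\log(1/\nu)$ and the lengths of the values ([11], Theorem 4.3.13). Apply this to the cube $|Z|\le3$.

If a point of $X$ satisfies $\Sigma'$, then $h$ has a zero with $|Z|\le2$. So we either exclude this possibility, or obtain $x$ and $Z$ for which every term of the maximum is at most $10\nu$. The $g_i$ have Lipschitz constants $\lesssim1$ on $4B$. Hence $x$ is a witness when $\nu/\eta$ is a small enough constant, which proves the lemma.

One *step* of the algorithm is as follows. For every $i$ and every power of two $\rho\in[\rho_0,R]$, add to $\Sigma$ the inequalities (6), unless their construction is abandoned. Find a witness $a$ for $\Sigma$. If Lemma 3 supplies none, stop and report inconsistency.

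For each $i$ a level $s$ can now be tested. Compute a frame $T$ of the ball $(a,2^s)$ of $f_i$. Apply Lemma 3 to the $2n$ systems obtained by adding to $\Sigma$ one inequality $\pm(T^{-1}(x-a))_j\ge2$. If no witness appears, then $|T^{-1}(x-a)|\le2$ on $X$, and we call $s$ *confirmed*. Otherwise we have a witness $w$ with $J_i(a,w)\gtrsim2^s$. There are three cases.

- If $s_i-1$ is not confirmed, the $i$-th ball is kept.
- If $s_i-1$ and $s_{\min}$ are both confirmed, we stop and report inconsistency.
- Otherwise bisection finds a confirmed $s<s_i$ for which $s-1$ is not confirmed. At the end of the step, $(a,2^s)$ becomes the $i$-th ball, and the new inequality $|z_i|\le2$ is added to $\Sigma$.

Unless we have stopped, the step yields for each $i$ a witness $w_i$ such that

$$\delta_i^{\rm new}\lesssim J_i(a,w_i). \tag{9}$$

If no ball has changed, let $\bar x$ be the mean of the $m$ points $(a+w_i)/2$. Then

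$$f_i(\bar x)\le\eta\delta_i-\frac{J_i(a,w_i)}{2m}<0$$

for small $\eta$, and we stop with the answer $\bar x$.

By Assertion 1 and Lemma 3, the work in a step is polynomial in $n,m,d,K$ and the number of the step. Every step but the last decreases $\sum s_i$.

**5.** It remains to bound the number of steps. Take any initial run of steps in which the algorithm does not stop, and let $x^*$ be the witness $a$ of its last step. Then $x^*$ is a witness in every step of the run. For each $i$, goodness will refer to $f_i$ and $x^*$.

Call a level $s$ *$\rho$-regular* for $i$ if all pairs $(s',\rho')$ with $s-\rho\le s'\le s$ and $\rho_0\le\rho'\le4\rho$ are good. Fix the beginning of some step. Let $\rho^{(i)}$ be the largest power of two $\rho\in[\rho_1,R/4]$ for which $s_i$ is $\rho$-regular, or 0 if there is none. We say that $i$ has *advanced* once $s_i$ has decreased by at least $\max(1,\rho^{(i)}/2)$.

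*Lemma 4*

After a number of further steps of the run proportional to $\log R$, either some index has advanced, or $\sum s_i$ can subsequently decrease by at most a polynomial.

*Proof.* Using the initial values of $\delta_i$, put $\tau_i=8\delta_i2^{-\rho^{(i)}}$ if $\rho^{(i)}>0$, and $\tau_i=2\eta\delta_i$ otherwise. By Assertion 3 and the definition of a witness, $f_i(x^*)\le\tau_i/2$. Let

$$X'=\{x\mid f_i(x)\le\tau_i\ \text{for all }i\},\qquad \sigma_i=\max_{X'}(\tau_i-f_i)\ge\tau_i/2.$$

The mean $x^0$ of the $m$ maximizers satisfies $f_i(x^0)\le\tau_i-\sigma_i/m$.

Put $\lambda=1/(40m)$. If a point $x$ has $f_i(x)\le10\sigma_i$ for all $i$, then

$$f_i(x^0+\lambda(x-x^0))\le\tau_i-\frac{\sigma_i}{4m},\qquad f_i(x)\ge-40m\sigma_i. \tag{10}$$

The first inequality follows from convexity. It puts the point $x^0+\lambda(x-x^0)$ in $X'$, so that $\tau_i-\sigma_i\le(1-\lambda)\tau_i+\lambda f_i(x)$. This gives the second.

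Assume that no index has yet advanced. From now on $\delta_i$ denotes the current value. For $\rho^{(i)}>0$ put $E_i=\log(\delta_i/\sigma_i)$, so that $E_i<\rho^{(i)}$. Let $E$ be the largest of these numbers, or 0 if there are none. We claim that if $E$ exceeds a suitable polynomial $E_0\ge8\rho_0$, then one step reduces it to at most $0.9E$.

Let $w$ be any witness of the step, $\theta=2^{-E/2}$, and $x=x^*+\theta(w-x^*)$.

- If $\rho^{(i)}=0$, then $f_i(x)\le\eta\delta_i\le\sigma_i$.
- If $E_i\le E/2$, then $f_i(x)\le\sigma_i+\theta\eta\delta_i\le2\sigma_i$.
- If $E_i>E/2$, then $E<2\rho^{(i)}$, and all pairs $(s_i,\rho)$ with $\rho_0\le\rho\le E$ are good. Assertion 3 with $\rho\in(E/2,E]$ gives $f_i(x)\le\sigma_i+5\delta_i2^{-E}\le6\sigma_i$.

Thus (10) holds for $x$.

Now let $E_i>0.9E$, and take $\rho\in(E/8,E/4]$. If $J_i(x^*,w)\ge\delta_i2^{-0.99\rho}$, Assertion 3 gives

$$f_i(x)\le\sigma_i-\delta_i2^{-3E/4-1}\le\sigma_i\left(1-2^{0.15E-1}\right).$$

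For large $E_0$ this contradicts (10). Hence $J_i(x^*,w)\le\delta_i2^{-0.12E}$ for every witness $w$. By (3) and (9), $\delta_i^{\rm new}\le\delta_i2^{-0.1E}$ for large $E_0$, which proves the claim.

The number $E_0$ does not depend on $\eta$, and we require $\eta\le2^{-E_0}$. Since $E<R$, we reach $E\le E_0$ in a number of steps proportional to $\log R$.

In the next step all witnesses satisfy $f_i\le\sigma_i$ for all $i$, and so do their midpoints. Applying (10) to $(a+w_i)/2$ gives $J_i(a,w_i)\lesssim\sigma_i$. By (9), $\delta_i^{\rm new}\lesssim\sigma_i$ for every $i$.

If $\sigma_i\le4m\tau_i$ for some $i$, then $\delta_i^{\rm new}\lesssim\tau_i$. This index has advanced, provided $\eta$ is small enough and $\rho_1$ is large enough. We fix them accordingly.

If $\sigma_i>4m\tau_i$ for all $i$, then (10) shows that $X$ contains $x^0$, and also $x^0+\lambda(w-x^0)$ for every witness $w$ of this step. By (2), (3) and (9),

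$$\delta_i^{\rm new}\lesssim\max_{x,y\in X}J_i(x,y).$$

Every later value of $\delta_i$ is $\gtrsim$ this maximum, because $|z_i|\le2$ on $X$. So each $s_i$ can fall only by a polynomial amount, and the lemma is proved.

Cut the run into consecutive pieces, starting a new piece whenever an index advances. Fix $i$ and a power of two $\rho\in[\rho_1,R/4)$. By Assertion 2, the levels that are not $2\rho$-regular are covered by at most $12nd^2N(1+\log R)$ intervals of length at most $800d^2\rho$. An advance with $\rho^{(i)}=\rho$ starts at such a level and lowers $s_i$ by at least $\rho/2$. There are therefore only polynomially many such advances.

The same holds for $\rho^{(i)}=0$, since $\rho_1$ is polynomial. An advance with $\rho^{(i)}=R/4$ is impossible, as $R/8>s_{\max}-s_{\min}$. Once the second alternative of Lemma 4 occurs, only polynomially many steps remain.

Therefore the length of the run is bounded by a polynomial in $n,m,d,K$, and (I) is proved.

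**6.** To pass to exact answers we use a consequence of quantifier elimination ([12], Theorem 14.16). Suppose that $\alpha$ is the only real number satisfying a formula with at most two blocks of quantifiers and $k$ variables. Suppose that the polynomials in it have degree at most $d\ge2$ and integer coefficients of at most $b$ bits. Then

$$\alpha=0\qquad\text{or}\qquad\big|\log|\alpha|\big|\le b\,d^{Ck^2}, \tag{11}$$

where $C$ is an absolute constant.

The coefficients in (1) have at most $2^{O(L)}$ bits. Apply (11) to the least squared norm of a feasible point. After $x$ and the $F_i$ are rescaled by factors $2^{2^{{\rm poly}(L)}}$, we have $|F_i|\le1$ on $B$, and a consistent system has a solution in $B$. These factors are computed by repeated squaring.

For an inconsistent system the number $\min_{2B}\max_{i\ge1}F_i$ is positive. By (11) it exceeds $2^{-2^K}$ for some $K={\rm poly}(L)$. Thus (I) answers question a).

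By (11) again, a finite infimum in (1) has modulus at most $2^{2^{{\rm poly}(L)}}$. Its difference from the given rational number is either zero or of modulus at least $2^{-2^{{\rm poly}(L)}}$. So b) and c) reduce to a) with one more constraint $F_0\le t$, where the numerator and denominator of $t$ have short circuits.

*Assertion 4*

Questions a)–c) can be answered with a number of arithmetic operations, comparisons and calls of Q that is polynomial in $L$. Every system passed to Q contains a bound on $|x|$.

**7.** The numbers in this computation may have exponentially many digits, whereas the oracle in (II) returns one bit. We shall therefore store only their definitions.

A *gate* takes previously computed numbers $a_i$ and returns the solution of least Euclidean norm of a consistent system in new variables $\zeta_j$. The system consists of inequalities $\zeta_j^2\le\zeta_l$, and of linear inequalities whose coefficients and right-hand sides are $0$, $\pm1$ or $\pm a_i$. The arithmetic operations are gates. For example, $\zeta_1=a_2$, $\zeta_2=a_1\zeta_1$ gives a product.

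The procedure Q is also realized by a gate. Write each $q_l$ as an affine function plus $\sum_k\alpha_k(\beta_k,x)^2$, with $\alpha_k\ge0$. Introduce $y_k=(\beta_k,x)$ and $u_k\ge y_k^2$, and substitute $u_k$ for the squares. From the bound on $|x|$, compute a positive bound $W$ for the norm of $(x,y,u)$ when $u_k=y_k^2$. Replace $q_l\le0$ by $q_l\le t/W$, with a new variable $t$.

The new system is always consistent. If the original one is consistent, the least-norm solution has $t\le W$, and so all $q_l(x)\le1$. We test these last inequalities and report inconsistency if one fails.

Therefore (II) follows from Assertion 4 and the next lemma, which carries out the comparisons.

*Lemma 5*

The sign of any number produced by a sequence of gates of total size $M$ can be found in time polynomial in $M$, with two calls of the oracle for integer cone systems.

*Proof.* Let $\bar\zeta^1,\dots,\bar\zeta^e$ be the outputs of the gates. They are jointly described by a formula with one universal block. By (11) there is a number $U=2^{2^{{\rm poly}(M)}}\ge M$ such that every non-zero coordinate has modulus between $1/U$ and $U/2$. We work in the cube $|\zeta|\le U$.

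Let $V_k(a,\zeta^k)\ge0$ be the largest violation in the $k$-th system. Here $a=(\zeta^1,\dots,\zeta^{k-1})$ is now regarded as variable, and $\bar a$ is its true value.

Put $\epsilon_j=2^{-2^j}$. We choose tolerances $\gamma_k$ and weights $\nu_k$ of this form backwards, starting from $\gamma_e\le1/(4U)$. The minimum $\alpha_k$ of

$$V_k(\bar a,\zeta)+\max\left(0,\|\zeta\|^2-\|\bar\zeta^k\|^2\right)$$

over the points of the cube with $|\zeta-\bar\zeta^k|\ge\gamma_k$ is positive, because the least-norm solution is unique. By (11), $\alpha_k\ge\gamma_k^{2^{{\rm poly}(M)}}$. Using this bound, choose $\nu_k\le\min(\gamma_k,\alpha_kU^{-20})$, and put $\gamma_{k-1}=\nu_k^2$. The indices $j$ involved remain polynomial. Let $\gamma=\gamma_0$.

Now minimize over the cube the single function

$$\sum_{k=1}^e\gamma^{2k}\left(V_k(a,\zeta^k)+\nu_k\|\zeta^k\|^2+\frac12\sum_{i,j}\Big(\frac{a_i^2}{\gamma}+\gamma(\zeta_j^k)^2\Big)\right). \tag{12}$$

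Each summand is a maximum of convex quadratic functions of all the variables, since

$$\pm a\zeta+\frac{a^2}{2\gamma}+\frac{\gamma\zeta^2}2=\frac{(a\pm\gamma\zeta)^2}{2\gamma}.$$

Every minimizer satisfies $|\zeta^k-\bar\zeta^k|<\gamma_k$ for all $k$. Indeed, suppose this holds for the earlier gates, and replace $\zeta^k$ alone by $\bar\zeta^k$. The earlier summands do not change. The later summands, and the double sum in the $k$-th, change (12) by at most $\gamma^{2k+1}U^{10}$. Replacing $a$ by $\bar a$ changes $V_k$ by at most $\gamma_{k-1}U^{10}$. Minimality therefore gives

$$V_k(\bar a,\zeta^k)+\nu_k\|\zeta^k\|^2\le\nu_k\|\bar\zeta^k\|^2+3U^{10}\nu_k^2.$$

So the expression defining $\alpha_k$ is less than $\alpha_k$ at $\zeta^k$, as required.

With epigraph variables, (12) becomes a strictly feasible cone program. By conic duality [13], the optimal set of such a program is the projection of a cone system: the primal constraints, the dual constraints, and equality of the two objectives. Add the condition that the coordinate of interest be at least $1/(2U)$. The resulting system is consistent exactly when the true value of that coordinate is positive. Negativity is tested in the same way.

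It remains to remove the coefficients that are products of the numbers $\epsilon_j^{\pm1}$. By adding variables, we arrange that they occur only in equations $w=\epsilon_jv$. By (11), a consistent system has a solution of norm at most $1/\epsilon_{j'}$, with $j'$ polynomial. After rescaling, which costs one more such equation, we may impose $|v|\le1$ on all the variables.

By compactness and (11), there is $\chi=\epsilon_{j''}$, with $j''$ polynomial and larger than all the other indices, such that an inconsistent system stays inconsistent when these equations are relaxed by $\chi$.

Multiply all the variables by $\chi$. Cone inequalities are homogeneous, so this only replaces 1 by $\chi$ in the constant terms. Replace each equation $w=\epsilon_jv$ by

$$(\epsilon_j\pm v)^2\le\epsilon_{j+1}+\chi^2\pm2w,$$

that is, by $2|w-\epsilon_jv|\le\chi^2-v^2$. These inequalities follow from the equation, because $|v|\le\chi$. Conversely, they imply it with an error of at most $\chi$ in the original scale. Consistency is thus unchanged. An inequality $y^2\le u$ is the cone inequality $\|(2y,u-1)\|\le u+1$.

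The numbers $\epsilon_j$, including $\chi$ and $\chi^2$, now occur only as additive terms, and we may regard them as variables $t_j$. Their values are forced by the primal-dual optimality conditions of the strictly feasible program

$$t_{j''+1}\to\min,\qquad 2t_0\ge1,\qquad t_j^2\le t_{j+1},\quad 0\le j\le j'',$$

whose only optimal point is $t_j=\epsilon_j$. We obtain a cone system of polynomial length with integer coefficients. This proves the lemma, and with it (II).

REFERENCES

1. KOZLOV, M. K., TARASOV, S. P. and KHACHIYAN, L. G. The polynomial solvability of convex quadratic programming. *U.S.S.R. Comput. Maths. Math. Phys.*, **20**, 5, 223–228, 1980.

2. TARASOV, S. P. and KHACHIYAN, L. G. Bounds of solutions and algorithmic complexity of systems of convex Diophantine inequalities. *Dokl. Akad. Nauk SSSR*, **255**, 296–300, 1980.

3. KHACHIYAN, L. G. Convexity and complexity in polynomial programming. In: *Proceedings of the International Congress of Mathematicians*, Warsaw, 1983.

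4. SLOT, L., STEURER, D. and WIEDMER, M. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440, 2025.

5. HELTON, J. W. and NIE, J. Semidefinite representation of convex sets. *Math. Program.*, **122**, 21–64, 2010.

6. AHMADI, A. A. and PARRILO, P. A. A convex polynomial that is not sos-convex. *Math. Program.*, **135**, 275–292, 2012.

7. BRUNA, J., NAGEL, A. and WAINGER, S. Convex hypersurfaces and Fourier transforms. *Ann. of Math.*, **127**, 333–365, 1988.

8. SCHULZ, H. Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana Univ. Math. J.*, **40**, 1267–1275, 1991.

9. GIUSTI, M., LECERF, G., SALVY, B. and YAKOUBSOHN, J.-C. On location and approximation of clusters of zeros of analytic functions. *Found. Comput. Math.*, **5**, 257–311, 2005.

10. TARASOV, S. P. and VYALYI, M. N. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.*, **156**, 2070–2078, 2008.

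11. GRÖTSCHEL, M., LOVÁSZ, L. and SCHRIJVER, A. *Geometric algorithms and combinatorial optimization*. Springer, Berlin, 1988.

12. BASU, S., POLLACK, R. and ROY, M.-F. *Algorithms in real algebraic geometry*, 2nd ed. Springer, Berlin, 2006.

13. BEN-TAL, A. and NEMIROVSKI, A. *Lectures on modern convex optimization*. SIAM, Philadelphia, 2001.
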